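# Kantorovich-Like Convergence Theorems for Newton's Method, with the Exact Maximum-Norm Threshold for Large Lipschitz Ratios

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study Newton's method in Banach spaces under a center-Lipschitz condition and a Lipschitz condition on a restricted ball. Comparing the Newton iterates with those of the modified Newton method gives a semi-local criterion that contains the criterion of Argyros and George. For a center-Lipschitz constant $K$ and a Lipschitz constant $L>K$, it is strictly weaker than convergence of the Argyros–Hilout majorizing sequence. For $L\ge100K$ we determine the exact convergence threshold over the real Banach spaces with the 3.2 intersection property, a class that contains $\ell^\infty$ and $C[0,1]$. In the same range, our criterion for arbitrary Banach spaces is optimal up to the factor $(L-K)/(L+K)$. A Hammerstein equation illustrates the results.

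**KEYWORDS** Banach space; center-Lipschitz condition; Kantorovich hypothesis; Newton's method; semi-local convergence; sharp threshold

**AMS SUBJECT CLASSIFICATION** 65J15; 47J25; 49M15

## 1. Introduction

Let $X,Y$ be real Banach spaces, and let $F$ be a Fréchet differentiable operator from a ball of $X$ into $Y$. We wish to approximate a solution $x^*$ of

$$F(x)=0.\tag{1.1}$$

Integral equations, boundary value problems and optimality systems all take this form. They are commonly solved by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).\tag{1.2}$$

Let $\eta$ bound the first step. Let $L$ be a Lipschitz constant of $F'(x_0)^{-1}F'$, and let $K\le L$ be a center-Lipschitz constant at $x_0$. Kantorovich's theorem [8] gives convergence for $L\eta\le1/2$. Zabrejko and Nguen [11] allowed $L$ to depend on the radius; see also Ferreira and Svaiter [5]. Argyros and George [2, Theorem 2.1] require the Lipschitz condition only on a ball determined by the center condition. Argyros and Hilout [3] used both constants in one majorizing sequence, recalled in (4.1), and obtained the condition

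$$K\eta\le\frac{4}{4+\sqrt{\lambda}+\sqrt{\lambda+8}},\qquad\lambda=\frac LK.\tag{1.3}$$

The right side tends to zero as $\lambda\to\infty$. This decay is an artifact of the method, since the center condition alone gives convergence for small $K\eta$. Results of that type are due to Gutiérrez and Hernández [6] and to Dubin [4], whose condition is $K\eta\le3-2\sqrt2$; see also [7]. It is therefore natural to ask what the two conditions imply together.

The proofs in [2, 3] apply the Lipschitz condition between consecutive Newton iterates. We also apply it between $x_n$ and the $n$th modified Newton iterate, where the available bound on the distance can be much smaller. The results are as follows.

- Theorem 2.1 gives a criterion for radius-dependent majorants in arbitrary Banach spaces. It holds whenever the criterion of [2, Theorem 2.1] does, with error bounds at least as good.
- For constants, convergence follows from $K\eta<H(\lambda)$, where $H$ is defined by a scalar recursion. For every $\lambda>1$, this is strictly weaker than convergence of the sequence of [3]. For example, $H(20)\ge0.355$ and $H(100)\ge0.290$, whereas (1.3) gives $0.290\ldots$ and $0.163\ldots$.
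- For $\lambda\ge100$, Theorem 3.1 gives the exact threshold $\hat H(\lambda)$ over the spaces with the 3.2 intersection property. Newton's method converges in each such space if $K\eta<\hat H(\lambda)$, and it can fail in $\ell^\infty$ when $K\eta=\hat H(\lambda)$. Moreover, $\frac{\lambda-1}{\lambda+1}\hat H(\lambda)\le H(\lambda)\le\hat H(\lambda)$.

We do not determine the optimal threshold for $1<\lambda<100$.

The majorant of the modified method is classical [8]. Our comparison estimate extends the usual local estimate at a solution [10] to a point that is not a solution. The two methods were combined in another way in [1], where a modified Newton iterate serves as the starting point. Here the modified iterates occur only in the proofs.

Section 2 contains the semi-local analysis, Section 3 the exact threshold, and Section 4 special cases and an example.

## 2. Semi-local convergence analysis

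We write $U(v,\rho)$ and $\bar U(v,\rho)$ for open and closed balls. Let $F:\bar U(x_0,R)\to Y$ be continuous, and Fréchet differentiable on $U=U(x_0,R)$, with $F'(x_0)$ invertible. Let $\eta>0$, let $w,L:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and put $\omega(t)=\int_0^tL(s)\,ds$. Assume that

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\tag{2.1}$$

$$\|F'(x_0)^{-1}(F'(u)-F'(x_0))\|\le w(\|u-x_0\|)\qquad(u\in U),\tag{2.2}$$

$$\|F'(x_0)^{-1}(F'(u)-F'(v))\|\le L(r)\|u-v\|\qquad(u,v\in U\cap\bar U(x_0,r),\ r\ge0).\tag{2.3}$$

Condition (2.3) implies (2.2) with $\omega$ in place of $w$. After replacing $w$ by $\min\{w,\omega\}$ and restricting the ball, we may therefore assume

$$w\le\omega,\qquad w(t)<1\quad(0\le t<R).\tag{2.4}$$

Define

$$g(t)=\eta+\int_0^tw(s)\,ds,\qquad D(s,t)=\min\{\omega(t)-\omega(s),\,w(s)+w(t)\}\quad(s\le t).$$

The function $t-g(t)$ is strictly increasing on $[0,R]$. For $0\le m\le t<R$ with $m\le g(m)$, put

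$$E(m,t)=\int_m^tD(s,t)\,ds,\qquad T(m,t)=m+\frac{g(m)-m+E(m,t)}{1-w(t)}.\tag{2.5}$$

Then $T(m,t)\ge g(m)$, and $T$ is nondecreasing in $t$. It is nonincreasing in $m$, because

$$(1-w(t))\,\partial_mT=w(m)-w(t)-D(m,t)\le0.$$

Starting from $m_0=t_0=0$ and $f_0=\eta$, define

$$\begin{aligned}
m_{n+1}&=g(m_n),\qquad d_n=\frac{f_n}{1-w(t_n)},\qquad f_{n+1}=\int_{t_n}^{t_n+d_n}D(t_n,s)\,ds,\\
p_{n+1}&=\min\{g(t_n)+w(t_n)d_n,\ T(m_n,t_n)\},\\
t_{n+1}&=\max\{t\in[0,p_{n+1}]:t\le g(t)+f_{n+1}\},
\end{aligned}\tag{2.6}$$

as long as $p_{n+1}<R$. By induction, $m_n\le m_{n+1}\le t_{n+1}$. The sequence $\{t_n\}$ need not be monotone. Our criterion is

$$p_n<R\ \text{ for all }n\ge1,\qquad t_n-m_n\to0.\tag{C}$$

Proposition 2.3 provides a finite test for it.

**Theorem 2.1.** *Suppose that (2.1)–(2.4) and (C) hold.*

(a) *The sequence $\{m_n\}$ increases to the unique fixed point $m^*$ of $g$ in $[0,R]$.*

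(b) *The Newton iterates are well defined, satisfy $\|x_n-x_0\|\le t_n$, and converge to a solution $x^*\in\bar U(x_0,m^*)$ of (1.1). This solution is unique in $\bar U(x_0,R)$, and*

$$\|x_{n+1}-x_n\|\le d_n,\qquad\|x_n-x^*\|\le\min\Big\{t_n+m^*-2m_n,\ \sum_{k\ge n}d_k\Big\}.\tag{2.7}$$

Let $G(x)=x-F'(x_0)^{-1}F(x)$ be the modified Newton map. For $m\le t<R$, call $(u,x)$ an *$(m,t)$-pair* if

$$\|u-x_0\|\le m,\qquad\|G(u)-u\|\le g(m)-m,\qquad\|x-u\|\le t-m.$$

**Lemma 2.2.** *Assume (2.2)–(2.4). Let $(u,x)$ be an $(m,t)$-pair with $\|G(x)-x\|\le f$. Put $d=f/(1-w(t))$ and $p=\min\{g(t)+w(t)d,T(m,t)\}$.*

(a) *The Newton iterate $x^+$ of $x$ exists, and $\|x^+-x\|\le d$.*

(b) *If $p<R$, then $(G(u),x^+)$ is a $(g(m),p)$-pair, and $\|G(x^+)-x^+\|\le\int_t^{t+d}D(t,s)\,ds$.*

(c) *The number $\tau=m+\|x-u\|$ satisfies $\tau\le g(\tau)+f$.*

*Proof.* We first record three estimates. They hold for any $m\le t$ and any $u,v\in U$ with $\|u-x_0\|\le m$ and $\|v-u\|\le t-m$.

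Parametrize $[u,v]$ affinely by $z(s)$, $m\le s\le t$. Then $\|z(s)-x_0\|\le s$ and $\|z'\|\le1$, so $\|G'(z(s))\|\le w(s)$. Applying (2.3) on fine subdivisions, as in [11], and combining the two bounds gives $\|G'(z(s'))-G'(z(s))\|\le D(s,s')$ for $s\le s'$. Integration yields

$$\|G(v)-G(u)\|\le g(t)-g(m),\tag{2.8}$$

$$\|G(v)-G(u)-G'(v)(v-u)\|\le E(m,t),\tag{2.9}$$

$$\|G(v)-G(u)-G'(u)(v-u)\|\le\int_m^tD(m,s)\,ds.\tag{2.10}$$

(a) We have $F'(x_0)^{-1}F'(x)=I-G'(x)$ and $\|G'(x)\|\le w(t)<1$. The Banach lemma gives the assertion, and

$$x^+=G(x)+G'(x)(x^+-x).\tag{2.11}$$

(b) Put $\rho=\|x^+-G(u)\|$. By (2.8) and (2.11), $\rho\le g(t)-g(m)+w(t)d$. We can also write

$$x^+-G(u)=\big[G(x)-G(u)-G'(x)(x-u)\big]+G'(x)(x^+-u).$$

By (2.9), $\rho\le E(m,t)+w(t)(\rho+g(m)-m)$, that is, $\rho\le T(m,t)-g(m)$. Thus $\rho\le p-g(m)$.

Next, $\|G(u)-x_0\|\le g(m)\le p<R$, and (2.8) gives $\|G(G(u))-G(u)\|\le g(g(m))-g(m)$. The residual bound follows from (2.11) and from (2.10) on $[x,x^+]$.

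(c) Passing from $x$ to $u$ through $G(x)$ and $G(u)$ gives

$$\tau-m\le f+(g(\tau)-g(m))+(g(m)-m).\qquad\square$$

*Proof of Theorem 2.1.* (a) The sequence $\{m_n\}$ is nondecreasing and bounded by $R$, and $t-g(t)$ is strictly increasing.

(b) Let $u_0=x_0$ and $u_{n+1}=G(u_n)$. We claim that $(u_n,x_n)$ is an $(m_n,t_n)$-pair and that $\|G(x_n)-x_n\|\le f_n$. For $n=0$ this is (2.1). Lemma 2.2(b) gives the inductive step with $p_{n+1}$ in place of $t_{n+1}$. Part (c), applied to the new pair, then replaces $p_{n+1}$ by $t_{n+1}$.

Since $\|u_{n+1}-u_n\|\le m_{n+1}-m_n$, the sequence $\{u_n\}$ converges to a fixed point $x^*$ of $G$, with $\|u_n-x^*\|\le m^*-m_n$. Hence $\|x_n-x^*\|\le t_n+m^*-2m_n\to0$. The other bounds in (2.7) follow from Lemma 2.2(a).

Estimate (2.8) extends to the closed ball by continuity. If $y$ is a solution and $r=\|y-x_0\|\le R$, then $r\le g(r)$, so $r\le m^*$. Induction with (2.8) gives $\|y-u_n\|\le m^*-m_n$. Thus $y=x^*$. □

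**Proposition 2.3.** *Suppose that (2.6) is defined up to the index $n$, and that some $\tau$ satisfies*

$$t_n\le\tau<R,\qquad T(m_n,\tau)<\tau.\tag{2.12}$$

*Then (C) holds. Conversely, if (C) holds and $m^*<R$, then (2.12) holds for some $n$ and $\tau$, with all inequalities strict.*

*Proof.* By the monotonicity of $T$, we have $T(m_k,t_k)\le T(m_n,\tau)<\tau$ for all $k\ge n$. So the recursion never stops, $m^*<\tau$, and $T(m^*,\tau)<\tau$.

The number $\bar t=\limsup t_k\in[m^*,\tau]$ satisfies $\bar t\le T(m^*,\bar t)$. For $t>m^*$, consider the quotient

$$\frac{T(m^*,t)-m^*}{t-m^*}=\frac1{1-w(t)}\int_0^1D\big(m^*+\theta(t-m^*),t\big)\,d\theta.$$

It is nondecreasing in $t$, since $w$ and $L$ are nondecreasing, and it is less than $1$ at $t=\tau$. Hence $\bar t=m^*$, which proves (C).

Conversely, $E(m^*,\tau)\le L(R)(\tau-m^*)^2/2$, so $T(m^*,\tau)<\tau$ for $\tau>m^*$ close to $m^*$. Since $m_n,t_n\to m^*$, every large $n$ will do. □

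This proof uses only the relations $m_k\le m_{k+1}=g(m_k)\le t_{k+1}\le T(m_k,t_k)$. In Section 3 we apply it to a second pair of sequences satisfying them.

**Proposition 2.4.** *Assume (2.4), and suppose that $\psi(t)=\eta-t+\int_0^tL(s)(t-s)\,ds$ has a least zero $s_-<R$. Let $s_0=0$ and $s_{n+1}=s_n-\psi(s_n)/\psi'(s_n)$. Then (C) holds, and*

$$t_n\le s_n,\qquad d_n\le s_{n+1}-s_n,\qquad m^*\le s_-.$$

*Proof.* By convexity, $s_n$ increases to $s_-$. Assume that $t_n\le s_n$ and $f_n\le\psi(s_n)$, as is true for $n=0$. Since $w\le\omega=1+\psi'$, we get $d_n\le s_{n+1}-s_n$ and

$$p_{n+1}\le\psi(s_n)+s_n+\omega(s_n)(s_{n+1}-s_n)=s_{n+1},$$

$$f_{n+1}\le\int_0^{s_{n+1}-s_n}\big(\omega(s_n+s)-\omega(s_n)\big)\,ds=\psi(s_{n+1}).$$

This completes the induction and shows that $f_n\to0$. The inequalities $m_n\le t_n\le g(t_n)+f_n$ then force $t_n\to m^*$. □

**Remark 2.5.** In [2, Theorem 2.1], the Lipschitz condition holds on a ball $U(x_0,R_0)$, and $\psi<0$ on $(s_-,R_0)$. Hence $\omega(s_-)<1$, and Proposition 2.4 applies with $R$ slightly larger than $s_-$. The error bounds of [2] follow from (2.7). Our uniqueness argument also works throughout $U(x_0,R_0)$, because $g(r)-r\le\psi(r)<0$ for $s_-<r<R_0$.

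## 3. Semi-local convergence for $L\ge100K$

From now on, $w(t)=Kt$, the function $L\ge K>0$ is constant, and $R=1/K$. Put

$$h=K\eta,\qquad\lambda=\frac LK,\qquad q=\frac{\lambda-1}{\lambda+1}.$$

After translating and rescaling, we may take $x_0=0$, $K=R=1$, $\eta=h$ and $L=\lambda$. Then $g(t)=h+t^2/2$, $m^*=1-\sqrt{1-2h}$, and

$$E(m,t)=\int_0^{t-m}\min\{\lambda s,\,2t-s\}\,ds\le\frac\lambda2(t-m)^2.\tag{3.1}$$

Direct computation gives

$$T(m,t)=\frac{h+(q+\frac12)t^2-2mt}{1-t}\qquad\text{if }m\le qt,\tag{3.2}$$

and, in all cases,

$$T(m,m+\delta)-g(m)=\frac{(m+\delta)(g(m)-m)+E(m,m+\delta)}{1-m-\delta}.\tag{3.3}$$

Let $H(\lambda)$ be the supremum of those $h$ for which (C) holds. Since $\eta$ may be increased in (2.1), Newton's method converges in every Banach space when $h<H(\lambda)$.

A space has the *3.2 intersection property* if any three pairwise intersecting closed balls have a common point [9]. The real spaces $\ell^\infty$, $C[0,1]$ and $(\mathbb R^N,\|\cdot\|_\infty)$ have it: for centers $v_i$ and radii $\rho_i$, take the pointwise maximum of the functions $v_i-\rho_i$.

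For the rest of this section let $\lambda\ge100$. For $h\in\mathcal I=[0.267,0.3]$, define

$$\hat m_2=h+\frac{h^2}{2q},\qquad\hat t_2=h+\frac{h^2}{2(1-h)},\qquad\hat m_{n+1}=g(\hat m_n),\qquad\hat t_{n+1}=T(\hat m_n,\hat t_n).\tag{3.4}$$

Put $e_n=\hat m_{n+1}-\hat m_n$, $\delta_n=\hat t_n-\hat m_n$ and $\zeta=h^2/(\lambda-1)$. Then

$$e_2=\frac{h^3}2+\frac{h^4}{8q^2}-(1-h)\zeta>0,\qquad\delta_2=\frac{h^3}{2(1-h)}-\zeta>0.\tag{3.5}$$

Call $h\in\mathcal I$ *subcritical* if $\hat t_n<1$ for all $n$ and $\delta_n\to0$. Let $\hat H(\lambda)$ be the supremum of the subcritical values. Lemma 3.3 shows that such values exist.

**Theorem 3.1.** *Let $\lambda=L/K\ge100$.*

(a) *Suppose that $X$ has the 3.2 intersection property, that (2.1)–(2.3) hold, and that $K\eta<\hat H(\lambda)$. Then Newton's method is well defined and converges to a solution of (1.1).*

(b) *If $K\eta\ge\hat H(\lambda)$, there is an operator $F:\ell^\infty\to\ell^\infty$, satisfying (2.1)–(2.3) on the whole space, whose Newton iterates are well defined, stay in $\bar U(x_0,0.39/K)$, and do not converge.*

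(c) *We have $q\hat H(\lambda)\le H(\lambda)\le\hat H(\lambda)$.*

The proof needs three lemmas. Only the first uses the intersection property.

**Lemma 3.2.** *Let $X$ have the 3.2 intersection property, and let (2.1)–(2.3) hold with $h\in\mathcal I$. Then $(u,x_2)$ is an $(\hat m_2,\hat t_2)$-pair for some $u\in X$.*

*Proof.* Put $d=h^2/(2(1-h))$, $s=2h/(\lambda-1)$ and $\rho=h^2/2-s>0$. Then $\hat m_2=g(h)+hs/2$ and $\hat t_2=g(h)+hd$. By Lemma 2.2,

$$\|x_1\|\le h,\qquad\|G(x_1)-x_1\|\le h^2/2,\qquad\|x_2-x_1\|\le d.$$

Choose $z\in[x_1,G(x_1)]$ with $\|z-x_1\|\le s$ and $\|G(x_1)-z\|\le\rho$. Set

$$v=G(x_1)+G'(x_1)(z-x_1),\qquad v'=G(z).$$

By (2.8) and (2.10),

$$\|v-z\|\le\rho+hs,\qquad\|v'-z\|\le\rho+hs+\frac{s^2}2,\qquad\|v-v'\|\le\frac{\lambda s^2}2=hs+\frac{s^2}2.$$

So the balls with centers $z,v,v'$ and respective radii $\rho+hs/2$, $hs/2$, $hs/2+s^2/2$ intersect pairwise. Let $u$ be a common point.

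The first radius equals $\hat m_2-(h+s)$, and $\|z\|\le h+s$. Hence $\|u\|\le\hat m_2$ and $\|G(u)-v'\|\le g(\hat m_2)-g(h+s)$. The third radius equals $g(h+s)-\hat m_2$, so $\|G(u)-u\|\le g(\hat m_2)-\hat m_2$.

Finally, (2.11) gives $\|x_2-z\|\le hd+\rho=d-s$ and $x_2-v=G'(x_1)(x_2-z)$. Therefore

$$\|x_2-u\|\le h(d-s)+hs/2=\hat t_2-\hat m_2.\qquad\square$$

Put $\varepsilon=\dfrac4{9(\lambda-1)}$.

**Lemma 3.3.** *The value $0.267$ is subcritical. For $h=\hat H(\lambda)$ and all $n\ge2$,*

$$\hat m_n\ge0.3,\qquad\hat t_n\le0.39,\qquad q\hat t_n\ge\hat m_n+\varepsilon.\tag{3.6}$$

*Proof.* As $\lambda$ increases, $E$ does not decrease and $\hat m_n$ decreases. Hence $\hat t_n$ is nondecreasing in $\lambda$, and it is bounded by the sequence $\tilde t_n$ obtained from (3.2) and (3.4) with $q=1$. For $h=0.267$, the values $\tilde t_2,\dots,\tilde t_8$ are, to six places,

$$0.315628,\ \ 0.329332,\ \ 0.333490,\ \ 0.334745,\ \ 0.335086,\ \ 0.335135,\ \ 0.335088.$$

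Thus $T(\hat m_7,\tilde t_7)\le\tilde t_8<\tilde t_7$. By Proposition 2.3, the value $0.267$ is subcritical.

For $h\in\mathcal I$ we have $0.3\le\hat m_n\le m^*\le0.3676$. By (3.2) and $h=m^*-(m^*)^2/2$,

$$0.61\,\big(T(m^*,0.39)-0.39\big)\ge0.22\,m^*-\tfrac12(m^*)^2-0.0128>0.$$

So if some $\hat t_n$ is at least $0.39$, all later terms are too, and $h$ is not subcritical. This happens for $h=0.3$, where $\hat t_4>0.393$ already when $\lambda=100$.

By continuity, $\hat t_n\le0.39$ for all $n$ when $h=\hat H(\lambda)$. By Proposition 2.3, the subcritical values form a relatively open subset of $\mathcal I$. Hence $\hat H(\lambda)$ is not subcritical.

Fix $h=\hat H(\lambda)$ and put $\delta=1.19/(\lambda-1)$. We claim that $\delta_n\ge\delta$ for all $n\ge2$. For $n=2$ this follows from (3.5), because $h^3/(2(1-h))>1.28/99$ and $h^2\le0.09$.

Suppose that $\delta_n\ge\delta>\delta_{n+1}$. By (3.3) and the monotonicity of $T$, the function

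$$\Xi(m)=(m+\delta)(g(m)-m)+E(m,m+\delta)-\delta(1-m-\delta)$$

is negative at $\hat m_n$. It is decreasing on $[0.3,m^*]$, since there

$$\Xi'(m)\le m^2/2-m(1-m)+3\delta<0.$$

Hence $\Xi(\hat m_k)<0$ for $k\ge n$, and induction gives $\delta_k<\delta$ for $k>n$. As $\lambda\delta/2<0.602$, formulas (3.1) and (3.3) yield

$$\delta_{k+1}\le\frac{0.39\,e_k+0.602\,\delta_k}{0.61}\qquad(k>n).$$

Since $e_k\to0$, we get $\delta_k\to0$, a contradiction. The claim follows, and so

$$q\hat t_n-\hat m_n=q\delta_n-(1-q)\hat m_n\ge\frac{1.19-0.7352}{\lambda+1}\ge\varepsilon.\qquad\square$$

We next build the coordinates of the extremal operator. Give $\mathbb R^2$, with coordinates $(a,b)$, the maximum norm. Call a $C^1$ function $\Phi:\mathbb R^2\to\mathbb R$ *admissible* if

$$\Phi(0)=0,\qquad\|\Phi'(z)\|\le\|z\|,\qquad\|\Phi'(z)-\Phi'(z')\|\le\lambda\|z-z'\|$$

for all $z,z'$. The symbol $\nabla$ denotes the gradient in $(a,b)$.

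**Lemma 3.4.**

(a) *Let $h\in\mathcal I$ and $t=\hat t_2$. There is an admissible $\Phi$ with*

$$\begin{aligned}\Phi(h,h)&=h^2/2,&\nabla\Phi(h,h)&=(0,h),\\ \Phi(2h-t,t)&=h^2/q-(q-\tfrac12)t^2,&\nabla\Phi(2h-t,t)&=(0,t).\end{aligned}$$

(b) *Let $m\ge0.3$, and let $t,t'\le0.39$ satisfy $qt,qt'\ge m+\varepsilon$. There is an admissible $\Phi$ with*

$$\begin{aligned}\Phi(t,b)&=(q-\tfrac12)t^2,&\nabla\Phi(t,b)&=(-t,0)\quad\text{for every }b,\\ \Phi(2m-t',t')&=m^2-(q-\tfrac12)t'^2,&\nabla\Phi(2m-t',t')&=(0,t').\end{aligned}$$

*Proof.* We use the coordinates $\sigma=(a+b)/2$ and $\gamma=(b-a)/2$, in which the norm is $|\sigma|+|\gamma|$. Subscripts denote derivatives in these coordinates. A piecewise smooth $C^1$ function vanishing at $0$ is admissible if, on each piece,

$$|\Phi_\sigma|,|\Phi_\gamma|\le|\sigma|+|\gamma|,\qquad|\Phi_{\sigma\sigma}|,|\Phi_{\sigma\gamma}|,|\Phi_{\gamma\gamma}|\le\lambda.\tag{3.7}$$

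Write $x_+=\max\{x,0\}$. For $B\ge0$ put

$$J(b,B)=\frac{\lambda+1}2(b-qB)_+^2-\frac{\lambda-1}2(b-B)_+^2.$$

Then $J=0$ for $b\le qB$, and $J=b^2-qB^2$ for $b\ge B$.

Let $\chi(x)$ equal $2x^2$ on $[0,\frac12]$, $1-2(1-x)^2$ on $[\frac12,1]$, and $1$ on $[1,\infty)$. Then $|\chi''|\le4$, and $\chi(x)\ge x^2$ on $[0,1]$.

**Step 1: a transition layer.** Let $\alpha\in\{1,1/q\}$. Let $\Gamma$ be a nondecreasing, piecewise quadratic $C^1$ function on $[0,\infty)$ with $\Gamma(0)=\Gamma'(0)=0$ and $|\Gamma''|\le3$. Integration gives $\Gamma\le\frac32\sigma^2$ and $\Gamma'^2\le6\Gamma$. For $\sigma>0$ define

$$B(\sigma)=\sqrt{\frac{\alpha\sigma^2+\Gamma(\sigma)}q},\qquad\beta=qB,\qquad V=\alpha\sigma^2-\frac{b^2}2+J(b,B(\sigma)).$$

We claim that $V$ satisfies (3.7) wherever $\sigma>0$, $b\ge\alpha\sigma$ and $\beta(\sigma)\ge\alpha\sigma$. The norm of such a point is $b$.

For $b\le\beta$ we have $(V_\sigma,V_\gamma)=(2\alpha\sigma-b,-b)$. For $b\ge B$ we have $V=b^2/2-\Gamma$ and $(V_\sigma,V_\gamma)=(b-\Gamma',b)$. Here $0\le\Gamma'\le2B$, since $4B^2\ge4\sigma^2+4\Gamma\ge6\Gamma$. So (3.7) holds in these two regions.

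In the layer $\beta\le b\le B$, the first derivatives are affine in $b$ for fixed $\sigma$. Their bounds therefore follow from the bounds at the two ends. With $v=(\lambda+1)(b-\beta)\in[0,2B]$, the second derivatives are

$$V_{\gamma\gamma}=\lambda,\qquad V_{\sigma\gamma}=-1+(\lambda+1)(1-\beta'),\qquad V_{\sigma\sigma}=2\alpha-1+(\lambda+1)(1-\beta')^2-v\beta''.$$

The bounds on $\Gamma$ and the Cauchy–Schwarz inequality give

$$\frac{\alpha^2}{\alpha+3/2}\le\frac{\beta'^2}q=\frac{(\alpha\sigma+\Gamma'/2)^2}{\alpha\sigma^2+\Gamma}\le\alpha+\frac32.$$

Hence $0.6<\beta'<1.6$, and $B\beta''=\alpha+\Gamma''/2-\beta'^2/q$ lies in $[-3,3]$. Thus $|V_{\sigma\gamma}|\le1+0.6(\lambda+1)$ and $|V_{\sigma\sigma}|\le8+0.36(\lambda+1)$, which proves the claim.

**Step 2: proof of (a).** Put $C=qt^2-h^2/q$. Since $1.18\le t/h\le1.22$, we have $h^2/3\le C\le h^2/2$. In Step 1 take

$$\alpha=1/q,\qquad\Gamma(\sigma)=C\chi(\sigma/h)+\tfrac32(\sigma-h)_+^2.$$

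Then $\Gamma\ge\sigma^2/4$, so $\beta\ge\sigma/q$. Define $\Phi=b^2/2$ for $\sigma\le0$, and

$$\Phi=\frac{b^2}2-J(b,\sigma/q)+J(b,B(\sigma))\qquad(\sigma>0).$$

For $\sigma>0$ there are three regions.

- If $b\le\sigma$, then $\Phi=b^2/2$.
- If $\sigma\le b\le\sigma/q$, then $\Phi=b^2/2-(\lambda+1)\gamma^2/2$. Here $\Phi_\sigma=b$ and $\Phi_\gamma=b-(\lambda+1)\gamma\in[-b,b]$, and the second derivatives are $1,1,-\lambda$.
- If $b\ge\sigma/q$, then $\Phi=V$.

Since $\Gamma(0)=\Gamma'(0)=0$, the function is $C^1$ across $\sigma=0$. So it is admissible. The prescribed values follow from $B(h)=t$, $\Gamma(h)=C$ and $\Gamma'(h)=0$.

**Step 3: part (b) on a half-plane.** Put $C=qt'^2-m^2$, so that $0<C\le\frac34m^2$. In Step 1 take $\alpha=1$ and $\Gamma(\sigma)=C\chi(\sigma/m)$.

The function $\beta$ is increasing, $\beta(m)=qt'\ge m+\varepsilon$, and $\beta(\sigma)\ge\sigma\beta(m)/m$ on $(0,m]$. Hence $\beta\ge\sigma$ on $(0,m+\varepsilon]$. On $[m,m+\varepsilon]$ we have $B'=\sigma/\beta\le1$, and therefore

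$$B-\sigma\le t'-m\le0.09,\qquad B<0.4,\qquad0.6<\beta'\le1,\qquad B\beta''=\frac C{\sigma^2+C}\in[0,1].\tag{3.8}$$

Set $B(\sigma)=0$ for $\sigma\le0$. On the half-plane $\sigma\le m+\varepsilon$, define

$$P=\frac{a^2}2-\gamma_+^2+J(b,B(\sigma))-\frac12(b-0.4)_+^2.$$

Note that $a^2/2-\gamma^2=\sigma^2-b^2/2$. For $\gamma\le0$ we have $P=a^2/2$. For $\gamma\ge0$ the cases are as follows.

- If $\sigma>0$ and $b\le0.4$, then $P=V$.
- If $\sigma>0$ and $b\ge0.4$, then $(P_\sigma,P_\gamma)=(0.4-\Gamma',0.4)$, with $0\le\Gamma'\le2B<0.8$.
- If $\sigma\le0$ and $b\le0$, then $(P_\sigma,P_\gamma)=(a,-b)$.
- If $\sigma\le0$ and $b\ge0$, then $P_\gamma=\min\{b,0.4\}$ and $P_\sigma=2\sigma+P_\gamma$, while the norm is $b+2|\sigma|$.

So $P$ is $C^1$ and satisfies (3.7). At $(a,b)=(2m-t',t')$, where $\sigma=m$ and $b=B(m)$, it has the value and gradient required in (b).

**Step 4: extension to the plane.** Let $y(\sigma)=1$ for $\sigma\le m$. For $\sigma\ge m$, let $y$ solve

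$$y'=-\tfrac54(\lambda-1)\min\{1,3y\},\qquad y(m)=1.$$

Then $0<y\le1$, and

$$\int_m^\infty y\,d\sigma=\frac4{5(\lambda-1)}\Big(\frac19+\frac49\Big)=\varepsilon.$$

Put $\nu(\sigma)=\int_m^\sigma(1-y)$ and $\Pi(\sigma,\gamma)=(\sigma-\nu(\sigma),\gamma-\nu(\sigma))$. The map $\Pi$ sends the plane into $\{\sigma<m+\varepsilon\}$, preserves $a$, and is the identity for $\sigma\le m$. Its derivative has the columns $\xi=(y,y-1)$ and $(0,1)$, both of norm one. In particular $\|\Pi z\|\le\|z\|$.

It follows that $Q=P\circ\Pi$ inherits all the bounds (3.7), except possibly the bound on

$$Q_{\sigma\sigma}=P''[\xi,\xi]+y'(P_\sigma+P_\gamma)\qquad(\sigma>m).$$

Here $P$ is evaluated at $\Pi(\sigma,\gamma)$, where (3.8) applies and $\Gamma$ is constant.

The sum $P_\sigma+P_\gamma$ equals $-2\gamma_+$ below the layer, equals $2\min\{b,0.4\}$ above it, and is affine in $b$ inside it. It therefore lies in $[-0.18,0.8]$. Hence

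$$-(\lambda-1)\le y'(P_\sigma+P_\gamma)\le0.7(\lambda-1)y.$$

Outside the layer, $P''[\xi,\xi]$ is one of $1$, $1-2(1-y)^2$, $(2y-1)^2$ and $0$. Thus $|Q_{\sigma\sigma}|\le\lambda$ there. Inside the layer,

$$P''[\xi,\xi]=1-2(1-y)^2+(\lambda+1)\big(1-(2-\beta')y\big)^2-v\beta''y^2,\qquad0\le v\beta''\le2.$$

This is at least $-1$, so $Q_{\sigma\sigma}\ge-\lambda$. If $(2-\beta')y\le1$, then

$$Q_{\sigma\sigma}\le1+(\lambda-1)(1-y)^2+0.7(\lambda-1)y\le\lambda.$$

Otherwise $0<(2-\beta')y-1\le0.4$, and

$$Q_{\sigma\sigma}\le1+0.16(\lambda+1)+0.7(\lambda-1)\le\lambda.$$

So $Q$ is admissible.

**Step 5: proof of (b).** Put $\Phi=Q-J(a,t)$. For $a\le qt$ we have $\Phi=Q$, which gives the required data at $(2m-t',t')$.

For $a\ge qt\ge m+\varepsilon$, the $\gamma$-coordinate of $\Pi(\sigma,\gamma)$ is negative, so $\Phi=a^2/2-J(a,t)$. This function of $a$ has first derivative in $[-a,a]$ and second derivative $-\lambda$ or $-1$. At $a=t$ its value is $(q-\frac12)t^2$ and its derivative is $-t$. □

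*Proof of Theorem 3.1.* (a) After increasing $\eta$, we may assume that $h$ is subcritical. Let $u_2$ be the point given by Lemma 3.2, and put $u_{n+1}=G(u_n)$. By Lemma 2.2, $(u_n,x_n)$ is an $(\hat m_n,\hat t_n)$-pair for every $n\ge2$. As in Theorem 2.1, $u_n$ converges to a solution $x^*$, and

$$\|x_n-x^*\|\le\hat t_n+m^*-2\hat m_n\to0.$$

(b) It suffices to treat $h=\hat H(\lambda)$. Let $\Phi_1$ be given by Lemma 3.4(a). For $n\ge2$, let $\Phi_n$ be given by Lemma 3.4(b) with $(m,t,t')=(\hat m_n,\hat t_n,\hat t_{n+1})$. Its hypotheses hold by (3.6).

For $x=(x^{(0)},x^{(1)},\dots)\in\ell^\infty$, define $F(x)=x-G(x)$, where

$$G(x)^{(0)}=h+\tfrac12(x^{(0)})^2,\qquad G(x)^{(1)}=h-\tfrac12(x^{(0)})^2,$$

$$G(x)^{(n+1)}=h+\Phi_n(x^{(n)},x^{(n+1)})\qquad(n\ge1).$$

Every coordinate has a $\lambda$-Lipschitz derivative, so the Taylor remainders are uniformly quadratic. Hence $G$ is Fréchet differentiable, and $G'$ is $\lambda$-Lipschitz. Also $\|G'(x)\|\le\|x\|$ and $\|G(0)\|=h$. Thus (2.1)–(2.3) hold on the whole space.

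By Lemmas 3.2, 2.2 and 3.3, the Newton iterates exist and $\|x_n\|\le0.39$. Put $\hat m_1=h$. We claim that

$$x_{n+1}^{(n)}=2\hat m_n-\hat t_{n+1},\qquad x_{n+1}^{(n+1)}=\hat t_{n+1}\qquad(n\ge1).\tag{3.9}$$

We have $x_1=(h,h,\dots)$. Coordinates $0,1,2$ of (2.11) give $x_2^{(0)}=x_2^{(2)}=\hat t_2$ and $x_2^{(1)}=2h-\hat t_2$. This is (3.9) for $n=1$.

Let $n\ge2$, and assume (3.9) for $n-1$. Lemma 3.4 then specifies the values and gradients of both $\Phi_{n-1}$ and $\Phi_n$ at $x_n$. Coordinates $n$ and $n+1$ of (2.11) read

$$\begin{aligned}
x_{n+1}^{(n)}&=2\hat m_n-h-(q-\tfrac12)\hat t_n^2+\hat t_n\big(x_{n+1}^{(n)}-\hat t_n\big),\\
x_{n+1}^{(n+1)}&=h+(q-\tfrac12)\hat t_n^2-\hat t_n\big(x_{n+1}^{(n)}-\hat t_n\big).
\end{aligned}$$

Adding these equations gives $x_{n+1}^{(n)}+x_{n+1}^{(n+1)}=2\hat m_n$. Substituting into the second one and using (3.2) gives $x_{n+1}^{(n+1)}=T(\hat m_n,\hat t_n)$. This proves (3.9).

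Consequently, for $n\ge2$,

$$\|x_{n+1}-x_n\|\ge x_n^{(n)}-x_{n+1}^{(n)}=\hat t_n+\hat t_{n+1}-2\hat m_n\ge2\varepsilon,$$

and the iterates do not converge.

(c) Part (b) and Theorem 2.1 give $H\le\hat H$. For the other inequality, consider the map

$$(m,e,\delta)\mapsto\Big(m+e,\ \ e\big(m+\tfrac e2\big),\ \ \frac{(m+\delta)e+E(m,m+\delta)}{1-m-\delta}\Big).$$

It does not involve $h$, and it is nondecreasing in each variable. By (3.3), it generates the triples $(\hat m_n,e_n,\delta_n)$. It also bounds from above the successor of each triple $(m_n,m_{n+1}-m_n,t_n-m_n)$ of (2.6), even with $p_{n+1}$ in place of $t_{n+1}$.

Let $h$ be subcritical, and run (2.6) with $qh$ in place of $h$. The resulting triple at $n=2$ is at most

$$\Big(\hat m_2,\ \ q^3\Big(\frac{h^3}2+\frac{h^4}8\Big),\ \ \frac{q^3h^3}{2(1-h)}\Big).$$

By (3.5), this is at most $(\hat m_2,e_2,\delta_2)$, because

$$1-q^3\ge\frac{6q^2}{\lambda-1}\ge\frac{5.5}{\lambda-1}\ge\frac{2(1-h)}{h(\lambda-1)}.$$

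The comparison persists for all $n$, so (C) holds for $qh$. Taking the supremum over subcritical $h$ gives $H\ge q\hat H$. □

**Remark 3.5.** For $\lambda\ge100$, the optimal threshold over all Banach spaces lies in $[H(\lambda),\hat H(\lambda)]$. We do not determine its position in this interval. Part (b) concerns $\ell^\infty$, and an individual space with the intersection property may have a larger threshold.

## 4. Special cases and examples

**Case 4.1. Arbitrary constants $L>K$.** In the normalization of Section 3, the majorizing sequence of [3] is

$$r_0=0,\quad r_1=h,\quad r_2=h+\frac{h^2}{2(1-h)},\quad r_{n+2}=r_{n+1}+\frac{\lambda(r_{n+1}-r_n)^2}{2(1-r_{n+1})}\quad(n\ge1).\tag{4.1}$$

It is no larger than the sequences in [2, Case 4.1]. Let $H_0(\lambda)$ be the supremum of those $h$ for which $r_n<1$ for all $n$. Every criterion that guarantees this property, including (1.3), requires $h\le H_0(\lambda)$.

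**Proposition 4.2.** *For every $\lambda>1$, we have $H(\lambda)>H_0(\lambda)$ and $H(\lambda)\ge0.267$.*

*Proof.* The increments $\rho_n=r_{n+1}-r_n$ are continuous and increasing in $h$. At $h=H_0(\lambda)$ we still have $r_n<1$ for all $n$. Otherwise some $r_n$ would tend to $1$ as $h\uparrow H_0(\lambda)$, and $r_{n+1}$ would be unbounded.

Fix this value of $h$, and put $S_n=r_{n+1}-g(r_n)-r_n\rho_n$. By (4.1),

$$S_0=S_1=0,\qquad S_{n+1}=S_n+\tfrac12(\lambda-1)\rho_n^2\quad(n\ge1).$$

Thus $S_n\ge0$. Since $f_1=h^2/2$ and $f_{n+1}\le\lambda d_n^2/2$, induction in (2.6) gives $t_n\le p_n\le r_n$ and $d_n\le\rho_n$. Hence $f_n\to0$, and (C) follows as in Proposition 2.4.

The limit $r^*\le1$ of $\{r_n\}$ satisfies $r^*-g(r^*)=\lim S_n>0$, so $m^*<1$. By Proposition 2.3, the test (2.12) holds with strict inequalities. Each term of (2.6) is continuous in $h$, so (C) also holds for slightly larger $h$.

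For $h=0.267$, the sequence $\tilde t_n$ in the proof of Lemma 3.3 dominates $p_n$ for every $\lambda$. So (2.12) holds with $n=7$ and $\tau=\tilde t_7$. □

The following table lists sufficient bounds on $K\eta$, truncated to three places.

| $L/K$ | 2 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| $L\eta\le1/2$, as in [2] | 0.250 | 0.100 | 0.050 | 0.025 | 0.010 | 0.005 |
| Condition (1.3) | 0.466 | 0.406 | 0.350 | 0.290 | 0.214 | 0.163 |
| Theorem 2.1 | 0.475 | 0.425 | 0.394 | 0.355 | 0.308 | 0.290 |

Each entry of the last row is verified by (2.12). For $\lambda=2$, take $n=8$ and $\tau=0.81$. For the other columns, use the sequence $\tau_0=0$, $\tau_{n+1}=T(m_n,\tau_n)$, which dominates $p_n$. It satisfies $\tau_{n+1}<\tau_n$ for $n=5,6,5,5,7$, respectively.

**Case 4.3. $L=100K$.** The numbers $\hat m_2,e_2,\delta_2$ increase with $h\in\mathcal I$. The comparison in the proof of Theorem 3.1(c) therefore shows that the subcritical values form an interval.

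For $h=0.291$, one finds $\hat t_6=0.37543\ldots$ and $\hat t_7=0.37536\ldots$, so this value is subcritical. For $h=0.292$, one finds $\hat t_7>0.3785$ and $T(m^*,0.3785)>0.3785$, so this value is not. Hence

$$0.291<\hat H(100)\le0.292.$$

At this ratio, the bound $0.290$ from Theorem 2.1 is within one percent of the best bound valid in all Banach spaces.

**Example 4.4.** Let $X=Y=C[0,1]$, $x_0=0$, and $\mathcal G(s,t)=\min\{s,t\}(1-\max\{s,t\})$. Consider the Hammerstein operator

$$F(z)(s)=z(s)-0.35-8\int_0^1\mathcal G(s,t)N(z(t))\,dt,$$

where $N(0)=N'(0)=0$ and $N'(y)=y\sin(\sqrt{399}\,\log|y|)$ for $y\ne0$.

We have $|N'(y)|\le|y|$, $|N''(y)|\le20$ for $y\ne0$, and $\max_s\int_0^1\mathcal G(s,t)\,dt=1/8$. Thus

$$F'(0)=I,\qquad\eta=0.35,\qquad K=1,\qquad L=20.$$

Testing with constant functions shows that neither $K$ nor $L$ can be reduced on any ball centered at $0$.

The criterion of [2] fails, since $L\eta=7$. The sequence (4.1) is not usable either, since $r_4>1.24$. The condition $K\eta\le3-2\sqrt2$ of [4] also fails. On the other hand,

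$$\tau_2=0.4442\ldots,\qquad\tau_3=0.4727\ldots,\qquad\tau_4=0.4809\ldots,\qquad\tau_5=0.4784\ldots,$$

so (2.12) holds with $n=4$ and $\tau=\tau_4$. By Theorem 2.1, Newton's method converges to a solution with $\|x^*\|\le1-\sqrt{0.3}<0.453$. This is the only solution in the closed unit ball.
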